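# For interpolating kernel machines, stability enters the test error only through its logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rangamani, Rosasco and Poggio bounded the leave-one-out stability of the minimum norm kernel interpolant by a polynomial in the condition number of the kernel matrix. We show that the right dependence is logarithmic, and that this is a general phenomenon. Suppose the response of an algorithm to replacing a group of examples is controlled by a parameter $D$. Then its test error is at most of the order of its training error plus $(1+\text{norm}^2)\log D/n$. The proof rests on a matrix Chernoff inequality in which $D$ takes the place of the dimension. For the minimum norm interpolant, the bound holds with the condition number in place of $D$. An example shows that no interpolating algorithm avoids the logarithm, and that stability under single replacements cannot deliver it.

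## 1 Introduction

There are two standard ways to bound the test error of a kernel machine that fits its $n$ training examples. Uniform convergence gives a bound of order $\text{norm}^2\cdot\log n/n$ and ignores how the solution was chosen. Stability (Bousquet and Elisseeff, 2002) does use the algorithm, but its bounds grow polynomially with the sensitivity to the data. They therefore deteriorate quickly as regularization is removed.

Rangamani, Rosasco and Poggio (2020), henceforth RRP, took the second route for unregularized least squares. They showed that the minimum norm interpolant minimizes an upper bound on stability, and that this bound is governed by the condition number of the kernel matrix. They concluded that numerical and statistical stability are linked. An upper bound leaves two questions open. How strong is the link? Could another interpolant be substantially more stable? We answer both, in the worst case and up to absolute constants.

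**Our Contributions:**

- We prove a risk bound that is logarithmic in a stability parameter (Theorem 3). It applies to any algorithm that is stable under replacing groups of examples. Apart from this, it assumes only a bounded kernel and bounded outputs.
- For the minimum norm interpolant, we replace the cube of the condition number in the bound of RRP by its logarithm divided by $n$ (Theorem 4). The outputs may be noisy.
- We construct noiseless problems on which every interpolating algorithm pays this logarithm (Theorem 5 and Corollary 6). They also show that the logarithm in Theorem 3 is necessary, and that the theorem fails if stability is assumed for single replacements only.

**Organization:** Section 2 fixes notation and Section 3 defines group stability. Section 4 contains the results and the main proofs. Section 5 compares them with earlier work, and Section 6 concludes. Two lemmas are proved in the appendices.

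## 2 Statistical Learning and Kernel Least Squares

Let $K$ be a measurable kernel on $X$, with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. Examples $z=(x,y)$ are drawn from a distribution $\mu$. Throughout, for some $\kappa,M>0$,
$$K(x,x)\le\kappa,\qquad |y|\le M .$$
The sample $S=(z_1,\dots,z_n)$ is i.i.d., and $z$ denotes a further independent example. The loss is $V(f,z)=(f(x)-y)^2$. The expected risk is $I[f]=\mathbb E_zV(f,z)$ and the empirical risk is $I_S[f]=\frac1n\sum_iV(f,z_i)$. An algorithm is a measurable map $S\mapsto f_S\in\mathcal H$. The letter $C$ denotes absolute constants, which may change from line to line.

Write $\mathbf K$ for the kernel matrix, $\mathbf K^\dagger$ for its pseudoinverse, $\mathbf y$ for the output vector, and $\operatorname{cond}(\mathbf K)=\|\mathbf K\|\,\|\mathbf K^\dagger\|$. The sample can be interpolated exactly when $\mathbf y$ lies in the range of $\mathbf K$. The minimum norm interpolant $f_S^\dagger$ then has coefficients $\mathbf K^\dagger\mathbf y$ and squared norm $\mathbf y^\top\mathbf K^\dagger\mathbf y$. It is the limit as $\lambda\to0$ of the Tikhonov solution $f_S^\lambda$, which minimizes $nI_S[f]+\lambda\|f\|_{\mathcal H}^2$.

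## 3 Error Bounds via Group Stability

RRP study the average $\mathrm{CV}_{loo}$ stability. For $n+1$ examples it is
$$\beta_{CV}=\mathbb E\big[V(f_S,z)-V(f_{(S,z)},z)\big].$$
For an interpolating algorithm the second term vanishes, so $\beta_{CV}=\mathbb E\,I[f_S]$. Their bound for $f^\dagger$ is a linear combination of the expectations of
$$\operatorname{cond}(\mathbf K)^3\,\|\mathbf K^\dagger\|\,\|\mathbf y\|^2\tag{1}$$
and of its square root. It comes from estimating how far the solution moves when one example is removed.

We allow several examples to change at once. Movement is measured in the norm $|\cdot|_S$ and relative to the size $N_S$ of the solution, where
$$|h|_S^2=\kappa\|h\|_{\mathcal H}^2+\sum_ih(x_i)^2,\qquad N_S^2=M^2+\kappa\|f_S\|_{\mathcal H}^2+nI_S[f_S].$$

**Definition 1.** An algorithm is *$D$-group stable* if there are measurable weights $\sigma_i(S,z)\ge0$ with $\sum_i\mathbb E\,\sigma_i(S,z)^2\le D$ such that
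$$|f_{S'}-f_S|_{S'}\le N_S\sum_{i\in J}\sigma_i(S,z_i')\tag{2}$$
whenever the samples $S$ and $S'$ agree outside the index set $J$.

For $|J|=1$ this is a relative form of average replace-one stability. The added requirement is that the same weights serve for every $J$. Regularized solutions have this property.

**Lemma 2.** *Let $0<\lambda\le\kappa$, and let $\Omega$ be a fixed proper, lower semicontinuous, convex function on $\mathcal H$. The minimizer of $nI_S[f]+\lambda\|f\|_{\mathcal H}^2+\Omega(f)$ is $D$-group stable with $D=C(\kappa/\lambda)^6$.*

The proof is in Appendix A.

## 4 Sharp Stability Bounds for Kernel Least Squares

**Theorem 3 (Main Theorem).** *For every $D$-group stable algorithm and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$I[f_S]\le C\left(I_S[f_S]+\frac{M^2+\kappa\|f_S\|_{\mathcal H}^2}{n}\,\log\frac{2+D}{\delta}\right).$$

The minimum norm interpolant is not covered by Lemma 2, and one new example can destroy its conditioning. Nevertheless, only the conditioning of the observed sample matters. Set
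$$\Lambda_S=\frac{M^2+\kappa\,\mathbf y^\top\mathbf K^\dagger\mathbf y}{n},\qquad \chi_S=\min\big\{\operatorname{cond}(\mathbf K),\ \kappa\|\mathbf K^\dagger\|,\ n\big\}.$$

**Theorem 4 (Minimum norm interpolation).** *With probability at least $1-\delta$, if the sample can be interpolated then*
$$I[f_S^\dagger]\le C\,\Lambda_S\log\frac{2+\chi_S}{\delta}.$$

Suppose interpolation is almost surely possible. Theorem 4 says that $I[f_S^\dagger]/(C\Lambda_S)-\log(2+\chi_S)$ exceeds $s>0$ with probability at most $e^{-s}$. By Cauchy–Schwarz,
$$\beta_{CV}\le C\,\mathbb E\big[\Lambda_S\log(2+\chi_S)\big]+C\,(\mathbb E\Lambda_S^2)^{1/2}.\tag{3}$$
To compare this with (1), note that $\mathbf y^\top\mathbf K^\dagger\mathbf y\le\|\mathbf K^\dagger\|\|\mathbf y\|^2$.

**Theorem 5 (Lower bounds).** *Let $d\ge2$ and $n\ge d\log(2d)$. Take the linear kernel on the unit ball of $\mathbb R^d$, with $\kappa=M=1$. There are distributions $\mu_1,\dots,\mu_d$, each noiseless with a target of norm one, under which $\|\mathbf K^\dagger\|\le2d$ almost surely, $\mathbb E\operatorname{cond}(\mathbf K)\le d^4$, and the following hold.*

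*(a) Every algorithm that returns an interpolant in $\mathcal H$, even a randomized one, has $I[f_S]\ge\frac{\log(2d)}{8n}$ with probability at least $1/16$ under some $\mu_j$.*

*(b) For $0<\lambda\le1/d$, we have $I[f_S^\lambda]\ge\frac{\log(2d)}{32n}$ with probability at least $1/8$ under every $\mu_j$.*

*(c) Under every $\mu_j$, the algorithm $f^\dagger$ satisfies Definition 1 restricted to $|J|=1$, with $D=16\log(2d)$.*

In (b) we have $\|f_S^\lambda\|_{\mathcal H}\le1$ and $I_S[f_S^\lambda]\le1/n$. Taking $\lambda=1/d$ in Lemma 2 thus shows that $\log D$ in Theorem 3 cannot be replaced by $o(\log D)$. By (a) and (c), an algorithm that is stable only under single replacements can have risk of order $D/n$. The two notions of stability therefore differ exponentially in what they guarantee.

**Corollary 6.** *Let $t\ge16$ and $n\ge4$. Consider all kernels and distributions with $\kappa=1$, $y=f^*(x)$, $\|f^*\|_{\mathcal H}\le1$ and $\mathbb E\operatorname{cond}(\mathbf K)\le t$. Taking suprema over this class,*
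$$\frac{\log\min\{t,n\}}{512\,n}\ \le\ \inf_{f\ \text{interpolating}}\ \sup\ \beta_{CV}(f)\ \le\ \sup\ \beta_{CV}(f^\dagger)\ \le\ C\,\frac{\log\min\{t,n\}}{n}.$$

*Proof.* For the upper bound, use (3) with $\Lambda_S\le2/n$ and Jensen's inequality. For the lower bound, use Theorem 5(a) with $d=\lfloor\min\{t^{1/4},n^{1/2}\}\rfloor$. Then $d\log(2d)\le d^2\le n$ and $\log(2d)\ge\frac14\log\min\{t,n\}$. ∎

### 4.1 Key lemmas

Rescale the kernel and the outputs so that $\kappa=M=1$. Lift each example to $\varphi(z)=(\Phi(x),y)/\sqrt2$, a vector in the unit ball of $\mathcal H\oplus\mathbb R$. Define
$$A=n\,\mathbb E\,\varphi\varphi^\top,\qquad \hat A=\sum_i\varphi(z_i)\varphi(z_i)^\top,\qquad G=\mathrm{Id}+\hat A .$$
Write $\|v\|_A^2=\langle v,Av\rangle$, and likewise for other positive operators. For $w=(f,-1)$,
$$\|w\|_A^2=\tfrac n2I[f],\qquad \|w\|_{\hat A}^2=\tfrac n2I_S[f].$$

For $L\ge1$ let $B_L=(A+L)^{1/2}$ and $T_L=B_L^{-1}(\hat A+L)B_L^{-1}$, so that $\mathbb E\,T_L=\mathrm{Id}$. Fix $\gamma=10^{-3}$, and let $\Pi_L$ be the spectral projection of $T_L$ for the interval $[0,\gamma]$. Its range consists of the directions that the sample badly underrepresents. Splitting $B_Lv$ along $\Pi_L$ gives
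$$\|v\|_{A+L}\le\gamma^{-1/2}\|v\|_{\hat A+L}+\|\Pi_LB_Lv\|\qquad\text{for all }v.\tag{4}$$

Such directions can exist until $L$ is of order $\log n$. Our main estimate, part (b) below, says that a stable vector cannot find them.

**Lemma 7 (Matrix Chernoff bound along a stable vector).** *Let $L\ge1$.*

*(a) $\mathbb P(\Pi_L\ne0)\le(2n/L)\,e^{-L/6}$.*

*(b) Let $\psi(S)\in\mathcal H\oplus\mathbb R$ satisfy $\|\psi(S)\|^2\le D$ for all $S$. Suppose there are nonnegative weights such that, whenever $S$ and $S'$ agree outside $J$,*
$$\|\psi(S')-\psi(S)\|\le\sum_{i\in J}\sigma_i(S,z_i'),\qquad\text{with}\quad\sum_i\mathbb E\,\sigma_i(S,z)^2\le D.\tag{5}$$
*Then $\mathbb E\|\Pi_L\psi\|^2\le CDe^{-L/300}$.*

The next lemma transfers this estimate to the empirical norm of Definition 1. It is proved in Appendix B.

**Lemma 8.** *For a $D$-group stable algorithm, let $w=(f_S,-1)$ and $u=w/\|w\|_G$. Then $\mathbb E\|\Pi_LB_Lu\|^2\le C(1+D)e^{-L/700}$ for all $L\ge1$.*

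*Proof of Theorem 3.* Take $L=C\log((2+D)/\delta)$. By Lemma 8 and Markov's inequality, with probability at least $1-\delta$ we have $\|\Pi_LB_Lw\|\le\|w\|_G\le\|w\|_{\hat A+L}$. Now apply (4) and square. ∎

*Proof of Theorem 4.* We treat the three quantities in $\chi_S$ separately. A union bound then combines them at the cost of a constant. Write $w^\dagger=(f_S^\dagger,-1)$ and $r^2=1+\|f_S^\dagger\|_{\mathcal H}^2=n\Lambda_S$.

*The bound with $n$.* This follows from (4) and Lemma 7(a).

*The bound with $\|\mathbf K^\dagger\|$.* For integers $k\ge1$ let $\lambda_k=e^{-k/8400}$ and $w_k=(f_S^{\lambda_k},-1)$. By Lemmas 2 and 8 and Markov's inequality, the bounds
$$\|\Pi_kB_kw_l\|\le\lambda_k\|w_l\|_G\qquad(l=k,\ k+1)$$
fail with probability at most $Ce^{-k/2100}$. With probability at least $1-\delta$, they therefore hold for all $k\ge k_0=\lceil C\log(2/\delta)\rceil$.

Suppose this happens and the sample can be interpolated. Comparison with $f_S^\dagger$ gives $nI_S[f_S^\lambda]+\lambda\|f_S^\lambda\|^2\le\lambda\|f_S^\dagger\|^2$, so $\|w_l\|_G\le r$.

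Let $\hat C=\sum_i\Phi(x_i)\Phi(x_i)^\top$. Then $f_S^\dagger-f_S^\lambda=\lambda(\hat C+\lambda)^{-1}f_S^\dagger$. The function $f_S^\dagger$ lies in the range of $\hat C$, on which all eigenvalues are at least $1/\|\mathbf K^\dagger\|$. Hence
$$\|w_l-w^\dagger\|_G^2\le\lambda_l(1+\|\mathbf K^\dagger\|)\,r^2 .$$
Let $k\ge k_0$ be the first integer with $\lambda_k(1+\|\mathbf K^\dagger\|)\le1$. Apply (4) to $w_k$ with $L=k$, and to $w_{l+1}-w_l$ with $L=l$. Using $\|v\|_{\hat A+L}\le\sqrt L\|v\|_G$, we get
$$\|w^\dagger\|_A\le\|w_k\|_A+\sum_{l\ge k}\|w_{l+1}-w_l\|_A\le Cr\Big(\sqrt k+\sum_{l\ge k}\big(\sqrt{l\lambda_l/\lambda_k}+\lambda_l\big)\Big)\le Cr\sqrt k .$$
Since $k\le C\log((2+\|\mathbf K^\dagger\|)/\delta)$, this is the claim.

*The bound with $\operatorname{cond}(\mathbf K)$.* When $\|\mathbf K\|\ge1$ we have $\|\mathbf K^\dagger\|\le\operatorname{cond}(\mathbf K)$, and the previous case applies.

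For $\|\mathbf K\|<1$ we use the scalar Chernoff bound. With probability at least $1-\delta$, the mean of a sum of i.i.d. $[0,1]$-valued variables is at most twice the sum plus $8\log(1/\delta)$. Apply this to the variables $y_i^2$, and to $\langle\Phi(x_i),v\rangle^2$ with $v$ a top unit eigenvector of $\Sigma=\mathbb E\,\Phi\Phi^\top$. When $\|\mathbf K\|<1$, the two sums are at most $\|f_S^\dagger\|^2$ and $1$ respectively. Therefore
$$nI[f_S^\dagger]\le2n\|\Sigma\|\,\|f_S^\dagger\|^2+2n\,\mathbb Ey^2\le Cr^2\log(2/\delta).\qquad∎$$

### 4.2 Proof of Lemma 7

We drop the subscript $L$. If $L>n$, then $T\succeq L(A+L)^{-1}\succeq\frac12\mathrm{Id}$ and $\Pi=0$. So assume $L\le n$, and define
$$a=\frac L{2n},\qquad \xi(z)=\sqrt L\,B^{-1}\varphi(z),\qquad \Delta_0=a\,\mathrm{Id}-\tfrac12\mathbb E\,\xi\xi^\top,$$
$$\Delta(z)=\Delta_0+\tfrac12\xi(z)\xi(z)^\top,\qquad P(z)=\mathrm{Id}-\Delta(z).$$
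We have $\|\xi\|\le1$ and $\mathbb E\,\xi\xi^\top=\frac Ln(\mathrm{Id}-LB^{-2})\preceq\frac Ln\mathrm{Id}$. Consequently $0\preceq\Delta_0\preceq a\,\mathrm{Id}$, and
$$0\preceq P(z)\preceq\mathrm{Id},\qquad \mathbb E\,\Delta(z)=a\,\mathrm{Id},\qquad \mathbb E\,P(z)^2\preceq(1-a)\mathrm{Id},\qquad \sum_i\Delta(z_i)=\tfrac L2T.\tag{6}$$

**Reduction to a product.** Independently of $S$, draw a word consisting of a Poisson($n$) number of i.i.d. uniform indices. Let $W$ be the product of the operators $P(z_i)$ along the word. By (6), the average of $W$ over words is $e^{-LT/2}$. Jensen's inequality gives
$$\|\Pi v\|^2\le e^{\gamma L}\|e^{-LT/2}v\|^2\le e^{\gamma L}\,\mathbb E_{\rm word}\|Wv\|^2 .\tag{7}$$
The number $m$ of indices that occur exactly once is Binomial$(n,1/e)$. Given the word, relabel these indices $1,\dots,m$ in the order in which they act. Then
$$W=R_mP(z_m)R_{m-1}\cdots R_1P(z_1)R_0,$$
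where the $R_t$ are contractions that depend only on $z_{m+1},\dots,z_n$.

**Part (a).** For a fresh example $z$, (6) and (7) give
$$\mathbb E\|\Pi\xi(z)\|^2\le e^{\gamma L}\,\mathbb E(1-a)^m\le e^{\gamma L-L/(2e)}\le e^{-L/6}.$$
A unit vector $v$ in the range of $\Pi$ satisfies $L\|B^{-1}v\|^2\le\langle v,Tv\rangle\le\gamma$, and so $\mathbb E_z\langle\xi(z),v\rangle^2\ge L/(2n)$. Markov's inequality proves (a).

**Part (b).** The product $W$ shrinks every fixed vector in mean square. We must show that it also shrinks $\psi$, which depends on the same sample. Let $\mathbb E_i$ denote averaging over $z_i$, and put $\nabla_i\psi=\psi-\mathbb E_i\psi$. The dependence is handled by the following lemma.

**Lemma 9.** *Let $\psi$ be bounded and satisfy (5), and put $D_i=\mathbb E\,\sigma_i(S,z)^2$. Let $t,i_1,\dots,i_k$ be distinct indices, and let $R_1,\dots,R_k$ be contractions that depend only on the remaining examples. Set*
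$$v_0=\xi(z_t),\qquad v_s=P(z_{i_s})R_sv_{s-1},\qquad g=\nabla_t\psi,\qquad \Gamma_t=\sum_{i=1}^n\mathbb E\|\nabla_ig\|^2 .$$
*If $2L/n\le\eta\le1$, then*
$$\mathbb E\big[\|g\|^2\|v_k\|^2\big]\le13L\sqrt\eta\,\Gamma_t+16L\eta^{-3}(1-a)^{k-1}(D_t+D/n).$$

*Proof.* Relabel so that $i_s=s$, and write $U=\|v_k\|^2\le1$. Since $\nabla_tg=g$, we have $\mathbb E\|\mathbb E_sg\|^2\le\mathbb E\|g\|^2\le\Gamma_t$.

We first reveal the few examples that strongly affect $U$. We then show that the others can be averaged out, and finally we resample the revealed ones.

*Step 1: revealing examples.* Start with $\rho_0=v_0v_0^\top$. Given $\rho_{s-1}$, put
$$\tilde\rho_s=R_s\rho_{s-1}R_s^\top,\qquad Z_s=\{z:\langle\xi(z),\tilde\rho_s\xi(z)\rangle>\eta\}.$$
These operators are positive and have trace at most one, so $\mu(Z_s)\le L/(n\eta)\le\frac12$.

- If $z_s\in Z_s$, reveal $z_s$ and set $\rho_s=P(z_s)\tilde\rho_sP(z_s)$.
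- Otherwise record only that $z_s\notin Z_s$, and let $\rho_s$ be the average of $P(z)\tilde\rho_sP(z)$ under $\mu(\cdot\mid Z_s^c)$.

Let $\mathcal G$ be generated by these $k$ records and by $z_{k+1},\dots,z_n$. Each $Z_s$ depends on $z_1,\dots,z_{s-1}$ only through their records. Given $\mathcal G$, the unrevealed examples are therefore independent, with laws $\mu(\cdot\mid Z_s^c)$. Hence $\rho_s=\mathbb E[v_sv_s^\top\mid\mathcal G]$ and $\bar U:=\mathbb E[U\mid\mathcal G]=\operatorname{tr}\rho_k$.

The average of $\rho_s$ over $z_s$ is $\mathbb E_z[P(z)\tilde\rho_sP(z)]$. By (6) and induction, with all other examples fixed,
$$\mathbb E_{z_{s+1},\dots,z_k}\bar U\le(1-a)^{k-s},\qquad \mathbb E_{z_t,z_1,\dots,z_{s-1}}\,\tilde\rho_s\preceq\tfrac Ln(1-a)^{s-1}\,\mathrm{Id}.\tag{8}$$

*Step 2: the unrevealed examples.* Write $U-\bar U=\sum_{s\le k}d_s$, where
$$d_s=\mathbb E[U\mid\mathcal G,z_s,\dots,z_k]-\mathbb E[U\mid\mathcal G,z_{s+1},\dots,z_k].$$
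If $z_s$ is revealed, then $d_s=0$. Otherwise the first term equals $\operatorname{tr}\big(FP(z_s)\tilde\rho_sP(z_s)\big)$, where $0\preceq F\preceq\mathrm{Id}$ depends only on $z_{s+1},\dots,z_n$. With $\xi=\xi(z_s)$, the part of this trace that varies with $z_s$ is
$$-\langle\xi,\tilde\rho_s(\mathrm{Id}-\Delta_0)F\xi\rangle+\tfrac14\langle\xi,F\xi\rangle\langle\xi,\tilde\rho_s\xi\rangle .$$
Since $z_s\notin Z_s$, its absolute value is at most
$$\sqrt\eta\,\Big(\|\tilde\rho_s^{1/2}(\mathrm{Id}-\Delta_0)F\xi\|+\tfrac14\|\tilde\rho_s^{1/2}\xi\|\Big).$$
Both norms are at most one, and each has mean square at most $2L/n$ under $\mu(\cdot\mid Z_s^c)$. Thus $|d_s|\le3\sqrt\eta$. Given $\mathcal G$ and all examples other than $z_s$, the variable $d_s$ has mean zero and variance at most $4\eta L/n$.

Since $\mathbb E_sg$ does not depend on $z_s$,
$$\mathbb E\big[\|g\|^2d_s\big]=\mathbb E\big[\big(\|\nabla_sg\|^2+2\langle\mathbb E_sg,\nabla_sg\rangle\big)d_s\big].$$
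Summing over $s$ and applying Cauchy–Schwarz gives
$$\mathbb E\big[\|g\|^2(U-\bar U)\big]\le3\sqrt\eta\,\Gamma_t+2\sqrt{\Gamma_t}\sqrt{4\eta L\Gamma_t}\le7L\sqrt\eta\,\Gamma_t.\tag{9}$$

*Step 3: resampling.* Draw fresh examples $\tilde z_1,\dots,\tilde z_k,\tilde z_t$, and let
$$J=\{s\le k:\ z_s\in Z_s\ \text{ or }\ \tilde z_s\in Z_s\}.$$
Neither $Z_s$ nor $\mathbb E_sg$ depends on $(z_s,\tilde z_s)$. Therefore
$$\mathbb E\big[\|g\|^2\mathbf 1_{s\in J}\big]\le2\,\mathbb E\|\nabla_sg\|^2+\frac{4L}{n\eta}\Gamma_t .$$
Summing gives $\mathbb E[\|g\|^2|J|]\le6L\Gamma_t/\eta$, and so
$$\mathbb E\big[\|g\|^2\,\mathbf 1_{|J|>\eta^{-2}}\big]\le6L\eta\,\Gamma_t.\tag{10}$$

For $s\le k$, define $(z_s',z_s'')=(\tilde z_s,z_s)$ if $s\in J$, and $(z_s',z_s'')=(z_s,\tilde z_s)$ otherwise. Let $S'$ have $z_s'$ in position $s\le k$, have $\tilde z_t$ in position $t$, and agree with $S$ elsewhere. This coupling has two properties.

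- Given $z_{k+1},\dots,z_n$ and the earlier pairs, the swap at step $s$ takes place on a symmetric subset of pairs, so it preserves $\mu\otimes\mu$. Hence the entries of $S'$, together with $z_t,z_1'',\dots,z_k''$, are i.i.d. with law $\mu$.
- At each step, either $z_s''=z_s$ or both lie outside $Z_s$. Running Step 1 on $z_1'',\dots,z_k''$ therefore produces the same records and the same operators. Hence (8) holds for averages over the $z_s''$ and $z_t$, with $S'$ held fixed.

Let $S^t$ be $S$ with $z_t$ replaced by $\tilde z_t$. Then $g$ is the average of $\psi(S)-\psi(S^t)$ over $\tilde z_t$. Applying (5) twice, with base sample $S'$, gives
$$\|\psi(S)-\psi(S^t)\|\le\sigma_t(S',z_t)+2\sum_{s\in J}\sigma_s(S',z_s'').$$
Neither $\bar U$ nor $J$ depends on $\tilde z_t$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\big[\|g\|^2\bar U\,\mathbf 1_{|J|\le\eta^{-2}}\big]\le2\,\mathbb E\big[\bar U\sigma_t(S',z_t)^2\big]+8\eta^{-2}\sum_{s\le k}\mathbb E\big[\bar U\,\mathbf 1_{s\in J}\,\sigma_s(S',z_s'')^2\big].$$

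By (8), the first expectation on the right is at most $(1-a)^kD_t$. In the $s$-th summand, first average over $z_{s+1}'',\dots,z_k''$. This replaces $\bar U$ by at most $(1-a)^{k-s}$. Then use
$$\mathbf 1_{s\in J}\le\eta^{-1}\big(\langle\xi(z_s'),\tilde\rho_s\xi(z_s')\rangle+\langle\xi(z_s''),\tilde\rho_s\xi(z_s'')\rangle\big)$$
and average $\tilde\rho_s$ over $z_t,z_1'',\dots,z_{s-1}''$, on which no other factor depends. By (8), the summand is at most $2\eta^{-1}\frac Ln(1-a)^{k-1}D_s$. Adding these bounds to (9) and (10) proves the lemma. ∎

We now finish part (b). Put $\varepsilon=e^{-L/208}$ and $\eta=\varepsilon^4$. If $n<2L/\eta$, part (a) gives $\mathbb E\|\Pi\psi\|^2\le4De^{L/52-L/6}$, which suffices. So assume $n\ge2L/\eta$.

*Smoothing.* Let $\bar\psi(S)$ be the mean of $\psi$ after each example is resampled independently with probability $\varepsilon$. Using the same resampling for $S$ and $S'$ shows that $\bar\psi$ satisfies (5) with averaged weights. It also satisfies $\|\bar\psi\|^2\le D$.

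Let $\psi=\sum_J\psi_J$ be the orthogonal Hoeffding decomposition (O'Donnell, 2014, Chapter 8). Then
$$\bar\psi=\sum_J(1-\varepsilon)^{|J|}\psi_J,\qquad \sum_J|J|\,\mathbb E\|\psi_J\|^2=\sum_i\mathbb E\|\nabla_i\psi\|^2\le D .$$
Since $(1-(1-\varepsilon)^j)^2\le\varepsilon j$ and $j(1-\varepsilon)^{2j}\le1/\varepsilon$, it follows that
$$\mathbb E\|\psi-\bar\psi\|^2\le\varepsilon D,\qquad\sum_t\mathbb E\|\nabla_t\bar\psi\|^2\le D,\qquad\sum_{i,t}\mathbb E\|\nabla_i\nabla_t\bar\psi\|^2\le D/\varepsilon.\tag{11}$$

*Contraction.* Fix a word with $m\ge n/4$, so that $am\ge L/8$. Let $Q_1=R_0$ and $Q_{t+1}=R_tP(z_t)Q_t$, so that $Q_{m+1}=W$. Put $h_t=\mathbb E\|Q_t\bar\psi\|^2\le D$ and $g_t=\nabla_t\bar\psi$. Since $P^2\preceq P$,
$$h_t-h_{t+1}\ge\mathbb E\|Q_t\bar\psi\|_{\Delta(z_t)}^2\ge\tfrac12\mathbb E\|Q_t\mathbb E_t\bar\psi\|_{\Delta(z_t)}^2-\mathbb E\|Q_tg_t\|_{\Delta(z_t)}^2 .$$
The operator $Q_t$ does not depend on $z_t$. So the first expectation on the right equals $a(h_t-\mathbb E\|Q_tg_t\|^2)$. Expanding $\Delta(z_t)$ in the second gives
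$$h_{t+1}\le(1-\tfrac a2)h_t+2a\,\mathbb E\|g_t\|^2+\mathbb E\big[\|g_t\|^2\,\|Q_t^\top\xi(z_t)\|^2\big].$$

Lemma 9, applied to $\bar\psi$ with $k=t-1$ and $i_s=t-s$, bounds the last term. For $t>m/2$ we have $(1-a)^{t-2}\le4e^{-L/16}=4\varepsilon^{13}$. Iterating over $m/2<t\le m$ and using (11),
$$\mathbb E\|W\bar\psi\|^2\le De^{-L/32}+\eta D+13L\sqrt\eta\,D/\varepsilon+128L\eta^{-3}\varepsilon^{13}D\le CLD\varepsilon .$$
By (11), a bound of the same form holds for $\psi$.

By Hoeffding's inequality, the words with $m<n/4$ have probability at most $e^{-n/40}\le\varepsilon$. Now (7) gives
$$\mathbb E\|\Pi\psi\|^2\le CLD\,e^{L/1000-L/208}\le CDe^{-L/300}.\qquad∎$$

### 4.3 Proof of Theorem 5

Let $p=1-(2d)^{-1/n}$. Then $\frac{\log(2d)}{2n}\le p\le\frac{\log(2d)}n\le\frac1d$. Let $e_1,\dots,e_d$ be the standard basis and $\bar e=d^{-1/2}\sum_le_l$.

Under $\mu_j$, the input equals each of the $d$ atoms $\bar e$ and $e_l$ ($l\ne j$) with probability $p$, and equals $0$ otherwise. The output is $y=\langle e_j,x\rangle$. Thus $\bar e$ has label $d^{-1/2}$ and every other input has label $0$, whatever $j$ is.

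*Conditioning.* The Gram matrix of the $d$ atoms has smallest eigenvalue $1-\sqrt{1-1/d}\ge1/(2d)$. Deleting atoms, repeating them, or adding zero vectors cannot lower the smallest nonzero eigenvalue. So $\|\mathbf K^\dagger\|\le2d$, and
$$\mathbb E\operatorname{cond}(\mathbf K)\le2d\,\mathbb E\operatorname{tr}\mathbf K=2d^2np\le2d^2\log(2d)\le d^4 .$$

*One missing atom.* Let $Y$ count the atoms absent from $S$. Then $\mathbb EY=d(1-p)^n=\frac12$ and $\mathbb E[Y(Y-1)]\le d^2(1-p)^{2n}=\frac14$. Since $\mathbf 1_{Y=1}\ge Y-Y(Y-1)$, we get $\mathbb P(Y=1)\ge\frac14$.

Let $E$ be the event that exactly one atom is absent and that it is not $\bar e$. By symmetry, $\mathbb P(E)\ge\frac18$. On $E$, exactly two basis vectors $e_l,e_{l'}$ are unseen. One of them is the target and the other is an atom with label $0$.

*(a)* Draw $j$ uniformly. On $E$, the sample has the same likelihood under $\mu_l$ and $\mu_{l'}$, and is impossible under the other distributions. The coefficient vector $\theta$ of an interpolant satisfies $\theta_l+\theta_{l'}=1$, so one of these two coordinates is at least $\frac12$. With conditional probability at least $\frac12$, the coordinate of the missing atom is at least $\frac12$. In that case $I[f_S]\ge p/4$. Averaging over $j$ proves (a).

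*(b)* Let $n_i$ and $\bar n$ be the multiplicities of $e_i$ and $\bar e$. The Tikhonov solution satisfies $(n_i+\lambda)\theta_i=\tau$ for all $i$, where $\tau=\frac{\bar n}d(1-\sum_i\theta_i)$. On $E$,
$$1=\tau\Big(\frac d{\bar n}+\sum_i\frac1{n_i+\lambda}\Big)\le\tau\Big(2d+\frac2\lambda\Big)\le\frac{4\tau}\lambda .$$
Both unseen coordinates equal $\tau/\lambda\ge\frac14$, so $I[f_S^\lambda]\ge p/16$.

*(c)* Let $S'$ be $S$ with $z_i$ replaced by $z$. Take $\sigma_i(S,z)=|f_{S'}^\dagger-f_S^\dagger|_{S'}$, which is a valid weight because $N_S\ge1$. Both interpolants have norm at most one and they agree on the common examples, so $\sigma_i^2\le8$.

The weight vanishes unless $x_i$ or $x$ is an atom absent from the other $n-1$ examples. This has probability at most $2dp(1-p)^{n-1}\le2p$. Hence $\sum_i\mathbb E\,\sigma_i^2\le16np\le16\log(2d)$. ∎

## 5 Remarks and Related Work

RRP infer from their bound that the minimum norm interpolant has the best test error among interpolants. For an individual distribution this can fail (Oravkin and Rebeschini, 2021). Corollary 6 gives a sense in which it is true. On noiseless problems, at each level of conditioning, minimizing the norm is optimal in the worst case up to a constant factor.

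The closest stability results are the exchangeability analyses of ridge regression by Vaškevičius and Zhivotovskiy (2020) and Mourtada and Rosasco (2022). For a noiseless target $f^*$, Theorem 1 of the latter gives, in our normalization, expected risk at most $(1+\kappa/\lambda)^2\lambda\|f^*\|^2/n$. For $\lambda\le\kappa$, Theorem 3 and Lemma 2 give
$$I[f_S^\lambda]\le C\,\frac{\kappa\|f^*\|^2}{n}\log\frac{2\kappa}{\lambda\delta}$$
with probability at least $1-\delta$. The factor $\kappa/\lambda$ is thus replaced by its logarithm. Their bound at $\lambda=\kappa$ also shows that risk $4/n$ is attainable on the problems of Theorem 5. So the logarithm there is a cost of interpolating, although there is no noise. General stability bounds, such as those of Lei and Ying (2020) and Klochkov and Zhivotovskiy (2021), cover more losses but are polynomial in the stability parameter.

On the side of uniform convergence, Srebro, Sridharan and Tewari (2010) prove bounds of the shape of Theorem 3 with a power of $\log n$. For the square loss, matrix concentration (Rudelson, 1999; Tropp, 2012) yields a single logarithm. Moeller and Ullrich (2021) give infinite-dimensional versions. Lemma 7(a) and the term $n$ in $\chi_S$ belong to this known theory. Intrinsic dimension inequalities (Minsker, 2017; Martinez-Taboada and Ramdas, 2026) retain the logarithm of an effective dimension, which can be of order $n$ even when $\mathbf K$ is the identity. Koehler et al. (2021) remove the logarithm for Gaussian data. We know of no earlier inequality in which a stability parameter replaces the dimension, as it does in Lemma 7(b).

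Several ingredients of the proof are borrowed. Condition (5) is modelled on the hybrid argument for quantum search of Bennett et al. (1997). Resampling the coordinates read by an adaptive procedure is the device of O'Donnell et al. (2005). The contraction in (6) is that of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Hiding the target among unseen points is the coupon collector argument used against proper classifiers, for example by Bousquet et al. (2020).

The constants in our upper bounds are large, and we have not tried to optimize them. In particular, the constant multiplying $I_S$ in Theorem 3 exceeds one, so the theorem does not imply consistency under noise. The lower bounds use a specially constructed family, and a particular kernel and distribution may behave better.

## 6 Conclusions

Numerical conditioning does control the statistical stability of kernel interpolation, but much more mildly than the bound of RRP suggests. The worst-case cost is proportional to the logarithm of the condition number, that is, to the number of digits at risk when the linear system is solved. No other choice of interpolant improves on this by more than a constant. The reason is not specific to minimum norm solutions. An algorithm that responds stably to changes in groups of examples cannot concentrate on the rare directions that the sample has missed.

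## A Group Stability of Regularized Solutions

We prove Lemma 2, with $\kappa=M=1$. Let $S$ and $S'$ agree outside $J$, and put $h=f_{S'}-f_S$. Write $e(z)=f_S(x)-y$ and $e'(z)=f_{S'}(x)-y$ for the residuals.

At any $f$, the objective on $S$ exceeds its minimum by at least $\lambda\|f-f_S\|^2+\sum_i(f-f_S)(x_i)^2$. Add this inequality at $f=f_{S'}$ to its counterpart for $S'$ at $f=f_S$. After rearranging,
$$\lambda\|h\|_{\mathcal H}^2+\sum_{i=1}^nh(x_i')^2\le\sum_{i\in J}\big(e(z_i)h(x_i)-e(z_i')h(x_i')\big).\tag{12}$$
The left side is at least $\lambda|h|_{S'}^2$, and $|h(x)|\le\|h\|_{\mathcal H}\le|h|_{S'}$. So (2) holds with
$$\sigma_i(S,z)=\frac{|e(z_i)|+|e(z)|}{\lambda N_S}.$$

It remains to bound these weights. Take $J=\{i\}$ and $z_i'=z$. Substituting $e(z)=e'(z)-h(x)$ in (12) gives $\lambda\|h\|_{\mathcal H}\le|e(z_i)|+|e'(z)|$. Hence
$$|e(z)|\le\tfrac2\lambda\big(|e(z_i)|+|e'(z)|\big).$$
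Also $|e|\le\sqrt2N_S$ everywhere, so $N_{S'}\le\sqrt3N_S+|h|_{S'}\le5N_S/\lambda$. Therefore
$$\frac{|e(z)|}{N_S}\le\frac{10}{\lambda^2}\left(\frac{|e(z_i)|}{N_S}+\frac{|e'(z)|}{N_{S'}}\right).$$
The two ratios on the right have the same law, and $\sum_ie(z_i)^2\le N_S^2$. It follows that $\sum_i\mathbb E\,\sigma_i^2\le2\lambda^{-2}(1+400\lambda^{-4})$. ∎

## B From Empirical to Population Norms

We prove Lemma 8. Primes refer to a sample $S'$ that agrees with $S$ outside $J$. Put $\nu=\|w\|_G$, so that $N_S\le\sqrt2\,\nu$. After multiplying the weights by $\sqrt2$, Definition 1 gives
$$\|w'-w\|_{G'}\le\nu\sum_{i\in J}\sigma_i(S,z_i'),\qquad\sum_i\mathbb E\,\sigma_i^2\le2D .$$

**A linear bound.** Take $J=\{i\}$ and $z_i'=z$. If $\sigma_i\le1$, then $\nu'\le\|w\|_{G'}+\nu\le3\nu$, and so
$$|\langle\varphi(z),u\rangle|\le3|\langle\varphi(z),u'\rangle|+\sigma_i .$$
This also holds if $\sigma_i>1$, because the left side is at most one. The variable $\langle\varphi(z),u'\rangle$ has the law of $\langle\varphi(z_i),u\rangle$, and $\sum_i\langle\varphi(z_i),u\rangle^2\le1$. Squaring and summing over $i$ gives
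$$\mathbb E\|u\|_A^2\le18+4D.\tag{13}$$

**Normalization.** For a vector $v=v(S)$, write $\omega_i(v)=|\langle\varphi(z_i),v\rangle|+|\langle\varphi(z_i'),v\rangle|$. This is a function of $(S,z_i')$, so it can serve as a weight. When $z_i'$ is a fresh example, $\sum_i\mathbb E\,\omega_i(v)^2\le2\,\mathbb E\|v\|_{\hat A+A}^2$.

By the triangle inequality,
$$|\nu'-\nu|\le\|w'-w\|_{G'}+\sum_{i\in J}\omega_i(w),\qquad \|u'-u\|_{G'}\le\frac{\|w'-w\|_{G'}+|\nu'-\nu|}{\nu}.$$
Hence
$$\|u'-u\|_{G'}\le\sum_{i\in J}\big(2\sigma_i+\omega_i(u)\big).\tag{14}$$

**Regularization by the population operator.** For $0<b\le1$ let $u_b=(G+bA)^{-1}Gu$. Then $\|u_b\|_{G+bA}\le\|u\|_G=1$. The vector $u_b$ minimizes $\|v-u\|_G^2+b\|v\|_A^2$, so comparison with $v=u$ gives
$$\|u_b\|_A\le\|u\|_A,\qquad\|u-u_b\|_G^2\le b\|u\|_A^2.\tag{15}$$
We also have the identity
$$(G'+bA)(u_b'-u_b)=G'(u'-u)+(G'-G)(u-u_b).$$
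Together with (14), it gives
$$\|u_b'-u_b\|_{G'+bA}\le\sum_{i\in J}\big(2\sigma_i+\omega_i(u)+\omega_i(u-u_b)\big).$$
By (13) and (15), the mean squares of these weights sum to at most $C(1+D)$.

For $\ell\ge1$ we have $A+\ell\preceq(\ell/b)(\mathrm{Id}+bA)$. So Lemma 7(b) applies to $\psi=B_\ell u_b$, and
$$\mathbb E\|\Pi_\ell B_\ell u_b\|^2\le C(1+D)\,\frac\ell b\,e^{-\ell/300}.\tag{16}$$

**Removing the regularization.** For $\ell\in\{L,L+1,\dots\}$ let $u^{(\ell)}=u_b$ with $b=e^{-\ell/600}$. Apply (4) at level $\ell$ to $u^{(\ell+1)}-u^{(\ell)}$. Bound its first term by (13) and (15), and its second by (16). This gives
$$\mathbb E\|u^{(\ell+1)}-u^{(\ell)}\|_{A+\ell}^2\le C(1+D)\,\ell\,e^{-\ell/600}.$$
By (15), $u^{(\ell)}\to u$. Therefore
$$\|\Pi_LB_Lu\|\le\|\Pi_LB_Lu^{(L)}\|+\sum_{\ell\ge L}\|u^{(\ell+1)}-u^{(\ell)}\|_{A+\ell}.$$
Minkowski's inequality and (16) now give
$$\mathbb E\|\Pi_LB_Lu\|^2\le C(1+D)Le^{-L/600}\le C(1+D)e^{-L/700}.\qquad∎$$
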